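# Independent Vector Analysis of Multidimensional Components: Lower Bounds on the Mismodeling Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint independent subspace analysis (JISA) separates multidimensional components from $K$ linked mixtures. A simpler alternative applies independent vector analysis (IVA) and then clusters the outputs. Lahat and Jutten observed numerically that JISA is the more accurate of the two. We show how large its advantage can be. Our results cover Gaussian IVA and a class of smooth second-order contrasts, and require at least two components, one of them multidimensional. First, for every $K\ge3$ we construct an open set of identifiable models on which *every local minimum* of the IVA contrast mixes two components, even with infinitely many samples. For component dimensions $(2,1)$, the best clustering is, up to any prescribed tolerance, no better than rescaling the unprocessed mixture, in all datasets but one. Second, with $M$ sensors per dataset and $K\ge2M^2$, the *global* minima can be made to approximate the power distribution of any prescribed orthogonal mixture, in all but $M(M-1)$ datasets. One two-dimensional component can thus ruin the separation of any number of one-dimensional sources. The models that we construct have weak correlations across datasets.

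**Index Terms**—Joint blind source separation, independent vector analysis, independent subspace analysis, mismodeling, second-order methods, lower bounds

## I. INTRODUCTION

This work concerns the cost of fitting a one-dimensional source model to linked datasets whose components are multidimensional. IVA [2], [3] solves several source separation problems together, using the dependence between corresponding scalar sources. JISA [1] replaces each scalar source with a group of sources. Its second-order version has a closed-form asymptotic mean square error (MSE) of order $1/T$, where $T$ is the number of samples [1, Sec. IV].

The natural competitor of JISA runs IVA and clusters the outputs into groups. In the simulations of [1, Sec. VII], where this is called *mismodeling*, both methods separate the components and JISA has the smaller MSE. It is also suggested there that the two-step method may be less sensitive to initialization. This leaves open whether mismodeling costs only a constant factor once a good initialization is supplied.

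Earlier theory on two-step methods deals with a single mixture. The approach was proposed for independent component analysis by Cardoso [4], and sufficient conditions for it are given in [5]. Its analogue for joint diagonalization was conjectured in [6] and partly justified in [7]; see also [8]. The closest work to ours is [9], which compares the two approaches for one piecewise-stationary mixture in the regime of small errors. For several datasets, identifiability is characterized in [10], and permutation searches are combined with continuous optimization in [11]. We know of no earlier result that decides whether Gaussian IVA separates the components of an identifiable JISA model.

Our contribution is a negative answer for every number of datasets and every choice of dimensions for which the question arises. On an open set of weakly correlated models, the IVA contrast has no separating local minimum. Neither the initialization nor the clustering rule can then repair the error. We also show that, with enough datasets, global minima can mix the one-dimensional sources almost completely, although these sources satisfy the IVA assumptions exactly. Both constructions exploit small rotations of the demixing matrices *relative to one another*, which have no counterpart for a single mixture.

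All quantities are real. As in [1], $(\cdot)^\dagger$ denotes transpose and $\|\cdot\|$ the Frobenius norm. The canonical vectors are $e_1,\dots,e_M$, and $\operatorname{diag}\{F\}$ is the diagonal part of a matrix $F$. A *sign matrix* is diagonal with entries $\pm1$. A point is *stable* for a function on a manifold if the gradient vanishes there and the Hessian is negative semidefinite. Local maximizers are stable. If $f_n\to f$ in $C^2$, then limits of stable points of $f_n$ are stable for $f$.

Sec. II formulates the problem and Sec. III states the results. Sec. IV and Sec. V give the two constructions, and Sec. VI discusses their scope. Four lemmas are proved in the appendices.

## II. MODEL AND PROBLEM FORMULATION

### A. The JISA Model

We observe $T$ independent, identically distributed samples of
$$x^{[k]}=A^{[k]}s^{[k]},\qquad k=1,\dots,K,$$
where the $M\times M$ matrices $A^{[k]}$ are invertible. The sources have zero mean and a positive definite joint covariance $S$; they may be taken Gaussian.

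The $M$ coordinates are split into $N\ge2$ groups of sizes $\mathbf m=(m_1,\dots,m_N)$, with coordinate projectors $\Pi_1,\dots,\Pi_N$. Different groups are independent, within and across datasets. The $i$th component is $x_i^{[k]}=A^{[k]}\Pi_is^{[k]}$.

By the scale ambiguity, we may assume $\operatorname{Cov}(s^{[k]})=I$. Then $S=I+C$, where $C$ is symmetric, $C^{[k,k]}=0$, and each block $C^{[k,l]}$ commutes with all the $\Pi_i$. We denote the vector space of such matrices by $\mathcal C$. An *open set of models* means an open subset of $\{C\in\mathcal C:I+C\succ0\}$, with arbitrary mixing matrices.

We call $C$ *well-posed* if the only solutions of
$$Z^{[k]}C^{[k,l]}=C^{[k,l]}Z^{[l]}\quad\text{for all }k\ne l\tag{1}$$
are $Z^{[1]}=\dots=Z^{[K]}=\sum_iz_i\Pi_i$. Criteria of this type are known [10], [12]. Appendix A proves the version that we need.

**Lemma 1.** *A well-posed model has a unique decomposition into irreducible components, and its matrices $\mathcal H$ in [1, Eq. (33)] are invertible. For $K\ge3$, the well-posed matrices are open and dense in $\mathcal C$. For $K=2$, they exist only if all $m_i=1$.*

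Uniqueness and invertibility of $\mathcal H$ are the conditions under which [1] derives its MSE of order $1/T$.

### B. One-Dimensional Contrast Functions

Demixing matrices $B^{[k]}$ give the outputs $B^{[k]}x^{[k]}=U^{[k]\dagger}s^{[k]}$, where $U^{[k]}=(B^{[k]}A^{[k]})^\dagger$. We scale the columns $u_j^{[k]}$ of $U^{[k]}$ to unit length. The $j$th outputs of the $K$ datasets then have a correlation matrix $\Gamma_j$ with off-diagonal entries $u_j^{[k]\dagger}C^{[k,l]}u_j^{[l]}$.

We consider contrasts of the form
$$\Phi(U)=\sum_{j=1}^M\varphi(\Gamma_j)-\sum_{k=1}^K\log\det\big(U^{[k]\dagger}U^{[k]}\big).\tag{2}$$
They are minimized either over all invertible $U^{[k]}$ or under the whiteness constraint $U^{[k]}\in O(M)$. We call the contrast *admissible* if $\varphi$ is $C^2$ near $I$ and, for some $\gamma>0$,
$$\varphi(\Gamma)=\varphi(I)-\gamma\sum_{k<l}\Gamma_{kl}^2+o(\|\Gamma-I\|^2).\tag{3}$$

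The choice $\varphi=\log\det$ is Gaussian IVA [3]. Up to a factor of two and an additive constant, it is the contrast [1, Eq. (12)] with all block sizes set to one. The sum of squared correlations [13], optimized jointly over white outputs, is also admissible. The *empirical* contrast uses sample correlations in place of exact ones.

### C. Figure of Merit

The *share* of component $i$ in output $j$ is the fraction of that output's power which it supplies:
$$\pi_{ij}^{[k]}=\|\Pi_iu_j^{[k]}\|^2.$$
Clustering estimates $x_i^{[k]}$ by $(B^{[k]})^{-1}\Delta B^{[k]}x^{[k]}$, where $\Delta$ is diagonal with entries in $\{0,1\}$. We allow more: an oracle may choose any real diagonal $\Delta$, separately for each $i$ and $k$. Define
$$\ell_i^{[k]}=\min_\Delta\big\|(U^{[k]\dagger})^{-1}\Delta U^{[k]\dagger}-\Pi_i\big\|^2.\tag{4}$$
This is the oracle's MSE when $A^{[k]}$ is orthogonal. In general, every clustering has MSE at least $\sigma_{\min}^2(A^{[k]})\,\ell_i^{[k]}$.

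The quantity (4) is continuous in $U^{[k]}$, because it is the squared distance to a continuously varying $M$-dimensional subspace. For orthogonal $U^{[k]}$, we have $\sum_j\pi_{ij}^{[k]}=m_i$ and
$$\ell_i^{[k]}=\sum_j\pi_{ij}^{[k]}\big(1-\pi_{ij}^{[k]}\big).\tag{5}$$
The choice $\Delta=(m_i/M)I$ merely rescales the mixture. It shows that, for every $U^{[k]}$,
$$\ell_i^{[k]}\le m_i(1-m_i/M).\tag{6}$$
Equality in (6) therefore means that demixing has achieved nothing.

## III. LOWER BOUNDS ON THE MISMODELING ERROR

Fix an admissible contrast, a tolerance $\delta>0$, and dimensions $\mathbf m$ with $N\ge2$ and $m_1\ge2$. Every statement in this section holds for the exact contrast. It also holds for the empirical contrast, almost surely for all sufficiently large $T$.

### A. Every Local Minimum

**Theorem 1.** *For every $K\ge3$, there is a nonempty open set of well-posed models on which every local minimizer of (2) has the following properties in all datasets $k\ge2$.*

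1. *Two of its outputs satisfy $|\pi_{1j}^{[k]}-\frac23|<\delta$ and $|\pi_{2j}^{[k]}-\frac13|<\delta$.*
2. *The errors satisfy $\ell_1^{[k]}>\frac23-\delta$ and $\ell_2^{[k]}>\frac23-\delta$.*

For $\mathbf m=(2,1)$, the right-hand side of (6) is $2/3$ for both components, so the constant cannot be improved.

The assumptions cannot be weakened either. If all $m_i=1$, Gaussian IVA coincides with JISA, and the global minimizers of its exact contrast separate every well-posed model. If $K=2$, no well-posed model has a multidimensional component, by Lemma 1.

### B. Arbitrary Mixing at the Global Minima

**Theorem 2.** *Let $K\ge2M^2$, and let $V^*$ be any $M\times M$ orthogonal matrix, with columns $v_j^*$. There is a nonempty open set of well-posed models on which every global minimizer of (2), after a common permutation of its outputs, satisfies*
$$\big|\pi_{ij}^{[k]}-\|\Pi_iv_j^*\|^2\big|<\delta,\qquad \ell_i^{[k]}>m_i-\sum_j\|\Pi_iv_j^*\|^4-\delta$$
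*for all $i,j$, in all but $M(M-1)$ of the datasets.*

For example, let $V^*$ be the normalized discrete Hartley matrix, whose squared entries are at most $2/M$. Then
$$\ell_i^{[k]}>m_i(1-2m_i/M)-\delta\quad\text{for all }i.$$
For $\mathbf m=(2,1,\dots,1)$, every one-dimensional source has error above $1-2/M-\delta$ in these datasets, whereas the zero estimate has error $1$.

If a Hadamard matrix of order $M$ exists, we may use it for $V^*$. The worst-case value of $K^{-1}\sum_k\ell_i^{[k]}$ then tends to the ceiling (6) as $K\to\infty$.

### C. Reduction to a Quadratic Criterion

On $O(M)^K$, define
$$Q(U;C)=\sum_{k<l}\big\|\operatorname{diag}\{U^{[k]\dagger}C^{[k,l]}U^{[l]}\}\big\|^2.\tag{7}$$

**Lemma 2.** *Let $K\ge3$ and $C_0\in\mathcal C$. Let $\mathcal U$ be an open set of $K$-tuples of invertible matrices that contains all stable points of $Q(\cdot;C_0)$. Then, on a nonempty open set of well-posed models, (2) attains its minimum and all its local minimizers lie in $\mathcal U$. The same holds with global maximizers of $Q$ and global minimizers of (2).*

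The proof is in Appendix B. The conclusions of both theorems are open conditions on $U$. It therefore suffices to find one suitable $C_0$ for each. This $C_0$ need not be well-posed, and $I+C_0$ need not be positive definite.

A block $C^{[k,l]}=I$ contributes $\Psi(U^{[k]\dagger}U^{[l]})$ to (7), where $\Psi(O)=\sum_jO_{jj}^2$. Appendix C proves the following.

**Lemma 3.** *The stable points of $\Psi$ on $O(M)$ are the sign matrices.*

## IV. ERROR ANALYSIS AT THE LOCAL MINIMA

This section proves Theorem 1.

### A. The Example

Order the coordinates so that $e_1,e_2$ belong to component 1 and $e_3$ to component 2. For small $\tau,\eta>0$, put
$$\kappa=\frac{\tau}{2\sqrt{48-3\tau^2}},\qquad\theta=\kappa\eta,$$
$$f=\cos\theta\,e_1+\sin\theta\,e_2,\qquad g=\cos\theta\,e_1-\sin\theta\,e_2,\qquad R=I-\eta\,e_3e_3^\dagger.$$
The nonzero blocks of $C_0$ above the diagonal are
$$C_0^{[1,2]}=\sqrt\tau\,e_1f^\dagger,\quad C_0^{[1,3]}=\sqrt\tau\,e_2g^\dagger,\quad C_0^{[2,3]}=R,\quad C_0^{[3,k]}=I\ \ (k\ge4).\tag{8}$$
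They all commute with the $\Pi_i$.

For $k\ge4$, we may take $U^{[3]\dagger}U^{[k]}$ as an independent variable. By Lemma 3, $U^{[k]}$ equals $U^{[3]}$ up to column signs at every stable point. We may thus assume $K=3$.

Write $V=U^{[2]}$ and $W=U^{[3]}$, with columns $v_j$ and $w_j$, and set
$$O=V^\dagger W,\quad a=U^{[1]\dagger}e_1,\quad b=U^{[1]\dagger}e_2,\quad p=V^\dagger f,\quad q=W^\dagger g.$$
Here $(a,b)$ ranges over all orthonormal pairs, and
$$Q=\sum_j(v_j^\dagger Rw_j)^2+\tau\sum_j\big(a_j^2p_j^2+b_j^2q_j^2\big).\tag{9}$$
As $(\tau,\eta)\to0$, this function tends to $\Psi(O)$ in $C^2$. Lemma 3 and compactness show that, after changing the signs of columns of $W$,
$$O\to I\quad\text{uniformly over the stable points.}\tag{10}$$

The role of dataset 1 is to single out two different outputs, as shown in Appendix D.

**Lemma 4.** *For all sufficiently small $\tau,\eta>0$, the vectors $a$ and $b$ are signed canonical vectors at every stable point of (9).*

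After a common permutation of the outputs, $(V,W)$ is therefore stable for
$$Q_\eta(V,W)=\sum_j(v_j^\dagger Rw_j)^2+\tau\big[(v_1^\dagger f)^2+(w_2^\dagger g)^2\big].$$
Fix a small $\tau$, and expand $Q_\eta=Q_0+\eta\dot Q+O(\eta^2)$ in $C^2$. From now on, $(V,W)$ is any limit of these stable points as $\eta\to0$. It is stable for
$$Q_0=\Psi(O)+\tau(p_1^2+q_2^2),\qquad p=V^\dagger e_1,\quad q=W^\dagger e_1.$$

### B. Zeroth Order

A common rotation of $V$ and $W$ leaves $O$ unchanged. Stability under such rotations makes $e_1$ a leading eigenvector of $v_1v_1^\dagger+w_2w_2^\dagger$. Hence $e_1\in\operatorname{span}(v_1,w_2)$. By (10), $v_1$ and $w_2$ are almost orthogonal, so $|p_j|\le2|O_{j2}|$ for $j\ge3$.

Let $j\ge3$ and $r\ne j$. Stationarity under rotation of the pair $(v_r,v_j)$, and orthogonality of rows $r$ and $j$ of $O$, give
$$O_{rr}O_{jr}-O_{jj}O_{rj}=-\tau\,\mathbb 1_{\{r=1\}}\,p_1p_j,$$
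$$O_{rr}O_{jr}+O_{jj}O_{rj}=-\sum_{n\ne r,j}O_{rn}O_{jn}.$$
Let $\omega$ be the largest modulus of an off-diagonal entry of $O$ outside its leading $2\times2$ block. By (10), both right-hand sides are $o(1)\,\omega$ as $\tau\to0$. Adding and subtracting the equations gives $\omega\le o(1)\,\omega$. Thus $\omega=0$ for small $\tau$.

It follows that $v_j=w_j$ for $j\ge3$. The first two columns of $V$ and of $W$ span the same plane, which we write as $\operatorname{span}(e_1,h)$ with a unit vector $h\perp e_1$. We can choose the signs of $h$ and of the pairs $(v_j,w_j)$ so that
$$v_1=\cos\alpha\,e_1+\sin\alpha\,h,\qquad w_2=\cos\beta\,e_1-\sin\beta\,h,$$
with $|\alpha|,|\beta|\le\pi/2$ and $\alpha+\beta$ close to $\pi/2$.

Rotations within this plane have local coordinates $c=\cos(\alpha+\beta)$ and $\psi=\alpha-\beta$, where $|\psi|<\pi$. In these coordinates,
$$Q_0=M+\tau-2c^2+\tau c\cos\psi.$$
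Stationarity gives $4c=\tau\cos\psi$ and $c\sin\psi=0$. If $c=0$, then $\cos\psi=0$ and the Hessian has determinant $-\tau^2$, contrary to stability. Hence $\psi=0$, and
$$\alpha=\beta,\qquad c=\cos2\alpha=\tau/4.\tag{11}$$
The other two columns in the plane are
$$v_2=\sin\alpha\,e_1-\cos\alpha\,h,\qquad w_1=\sin\alpha\,e_1+\cos\alpha\,h,$$
so that $O_{11}=O_{22}=\sin2\alpha$.

### C. First Order

It remains to determine $h$. The function $Q_0$ is invariant under $(V,W)\mapsto(\Theta V,\Theta W)$ for every rotation $\Theta$ that fixes $e_1$. Along these rotations, a stable point of $Q_\eta$ is thus stable for $(Q_\eta-Q_0)/\eta$. In the limit, $\Theta=I$ is stable for $\Theta\mapsto\dot Q(\Theta V,\Theta W)$.

Differentiation gives
$$\dot Q=-2\sum_jO_{jj}(v_j^\dagger e_3)(w_j^\dagger e_3)+2\tau\kappa\big[(v_1^\dagger e_1)(v_1^\dagger e_2)-(w_2^\dagger e_1)(w_2^\dagger e_2)\big].$$
In the sum, outputs 1 and 2 together contribute $h_3^2\sin^22\alpha$, and the others contribute $1-h_3^2$. The bracket equals $h_2\sin2\alpha$. By (11) and the choice of $\kappa$,
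$$\dot Q=-2+2c^2\Big(h_3^2+\frac{2}{\sqrt3}\,h_2\Big).\tag{12}$$

The rotations $\Theta$ act transitively on the unit sphere of $e_1^\perp$, so $h$ is stable for (12) on that sphere. Stationarity reads $e_2/\sqrt3+h_3e_3=\lambda h$ for some scalar $\lambda$.

If $h_3=0$, then $h=\pm e_2$ and $\lambda=\pm1/\sqrt3$. The second derivative of (12) towards $e_3$ is then $4c^2(1-\lambda)>0$, which is excluded. Therefore $h_3\ne0$, $\lambda=1$, and
$$h=\sqrt{1/3}\,e_2\pm\sqrt{2/3}\,e_3.\tag{13}$$

### D. The Resulting Error

As $\tau\to0$, (11) gives $\alpha\to\pi/4$. The first two columns of $V$ and of $W$ approach $(e_1\pm h)/\sqrt2$. By (13), their shares approach $2/3$ for component 1 and $1/3$ for component 2.

For $i=1,2$, these two outputs contribute $4/9$ to (5) in the limit. The remaining shares lie in $[0,1]$, and their sum has fractional part $1/3$ or $2/3$. Under these constraints, the concave function $\sum\pi(1-\pi)$ is minimized at a vertex. A vertex has exactly one non-integer coordinate, so the minimum is $2/9$. The total is at least $2/3$.

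Choosing first $\tau$ and then $\eta$ small enough, every stable point of $Q(\cdot;C_0)$ satisfies both conclusions of Theorem 1. Lemma 2 completes the proof. ∎

## V. ERROR ANALYSIS WITH MANY DATASETS

This section proves Theorem 2. A group of *reference* datasets fixes the labels of the outputs. Other datasets then use these labels to control each squared entry of the demixing matrix.

### A. The Example

Let $e_1,e_2$ belong to component 1. We form a set $\mathcal G$ of $M(M-1)$ permutations of $\{1,\dots,M\}$. For each $j$, it contains $M-1$ permutations with $\sigma(1)=j$, obtained by cyclically shifting the remaining values. Thus:

(P) For every $r\ge2$ and $j\ne j'$, some $\sigma\in\mathcal G$ has $\sigma(1)=j$ and $\sigma(r)=j'$.

In particular, each equation $\sigma(r)=j$, including those with $r=1$, has $M-1\ge2$ solutions in $\mathcal G$.

We use one reference dataset for each $\sigma\in\mathcal G$, one *hub* with index $0$, and one *satellite* for each pair $(r,j)\in\{1,\dots,M\}^2$. These number fewer than $2M^2$. The remaining datasets are called *copies*.

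Put $P^*_{rj}=(V^*_{rj})^2$ and $\tau_{rj}=\tau+\tau^2P^*_{rj}$. Up to transposition, the nonzero blocks of $C_0$ are as follows.

- For distinct $\sigma,\sigma'\in\mathcal G$,
$$C_0^{[\sigma,\sigma']}=\rho\sum_j j\,e_{\sigma^{-1}(j)}e_{\sigma'^{-1}(j)}^\dagger,\tag{14}$$
where the sum runs over those $j$ for which $\sigma^{-1}(j)$ and $\sigma'^{-1}(j)$ belong to the same component.
- For each satellite or copy $k$, $C_0^{[0,k]}=I$.
- For each satellite $k=(r,j)$, choose one $\sigma$ with $\sigma(r)=j$ and set $C_0^{[\sigma,k]}=\sqrt{\tau_{rj}}\,e_re_r^\dagger$.

Then $C_0\in\mathcal C$. Write $Q=\rho^2Q_{\rm ref}+Q'$, where the first term collects the blocks (14). By compactness, every limit of global maximizers as $\rho\to\infty$ maximizes $Q_{\rm ref}$. It also maximizes $Q'$ among the maximizers of $Q_{\rm ref}$.

### B. The Reference Datasets

Each term of (7) is at most $\|C_0^{[k,l]}\|^2$, with equality exactly when the transformed block is diagonal. All the blocks (14) become diagonal if, for every $\sigma$ and $r$, column $\sigma(r)$ of $U^{[\sigma]}$ is $e_r$. Hence every maximizer of $Q_{\rm ref}$ diagonalizes them all.

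The nonzero singular values of (14) are distinct. Therefore, the two canonical vectors in each term of (14) occupy, up to sign, the same column position in $U^{[\sigma]}$ and $U^{[\sigma']}$. Every pair $(\sigma,r)$ occurs in such a term, so each $U^{[\sigma]}$ is a signed permutation matrix. Moreover, the position of $e_r$ in $U^{[\sigma]}$ depends only on the component $i$ containing $r$ and on $\sigma(r)$. Denote this position by $\chi_i(\sigma(r))$.

Distinct canonical vectors occupy distinct columns. By (P),
$$\chi_1(j)\ne\chi_i(j')\quad\text{for all }i\text{ and all }j\ne j'.$$
The case $i=1$ uses $r=2$, and is where $m_1\ge2$ is needed. It shows that $\chi_1$ is a bijection. The other cases then force $\chi_i=\chi_1$. After a common permutation of the outputs, column $\sigma(r)$ of $U^{[\sigma]}$ is $\pm e_r$.

### C. The Remaining Datasets

Put $V=U^{[0]}$ and $P_{rj}=V_{rj}^2$. For fixed $V$, the maximization of $Q'$ decouples. Each copy equals $V$ up to column signs. Satellite $(r,j)$ equals $VO$, where $O$ maximizes
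$$\Psi(O)+\tau_{rj}(O^\dagger p)_j^2,\qquad p=V^\dagger e_r.\tag{15}$$

At a maximizer, $\Psi(O)\ge M-\tau_{rj}$. Up to column signs, we can thus write $O=e^\Omega$ with $\Omega$ small and skew-symmetric. Then (15) equals
$$M-\|\Omega\|^2+\tau_{rj}\Big(p_j^2+2p_j\sum_{n\ne j}\Omega_{nj}p_n\Big)+O\big(\|\Omega\|^3+\tau\|\Omega\|^2\big).$$
Comparison with $\Omega=0$ gives $\|\Omega\|=O(\tau)$. Maximizing the quadratic part shows that the maximum of (15) is
$$M+\tau_{rj}P_{rj}+\tfrac12\tau^2P_{rj}(1-P_{rj})+O(\tau^3),$$
uniformly in $V$.

We sum over the satellites and use $\sum_{r,j}P_{rj}=M$. The hub therefore maximizes a function of the form
$$\text{const}-\tfrac12\tau^2\|P-P^*\|^2+O(\tau^3).$$
Comparison with $V=V^*$ gives $\|P-P^*\|^2=O(\tau)$.

All satellites and copies are within $O(\tau)$ of $V$, up to column signs. Each share of the hub is a sum of entries of $P$, and (5) gives the errors. Choosing first $\tau$ small and then $\rho$ large, every global maximizer of $Q(\cdot;C_0)$ satisfies the conclusions of Theorem 2. Lemma 2 completes the proof. ∎

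## VI. DISCUSSION

### A. Consequences

On the models of Theorem 1, the JISA error predicted in [1] decays as $1/T$, while the two-step error stays bounded away from zero. The finite gain observed in [1] thus has no uniform upper bound. The failure occurs on open sets, so an assumption of generic source covariances does not exclude it. A small-error analysis of mismodeling for JISA, analogous to [9], needs a hypothesis beyond identifiability.

Eq. (12) shows the cause. The term $h_3^2$ draws component 2 into the first two outputs. Its coefficient is $2c^2$, where $c=v_1^\dagger w_2$ measures the misalignment between two demixing matrices. Dataset 1 rewards this misalignment, and the contrast pays less for it in the more weakly correlated direction $e_3$.

### B. Limitations

Our models have weak correlations across datasets and may lie close to ill-posed ones. We do not estimate the size of the open sets, or their probability under the random draws used in [1]. Theorem 2 concerns global minimizers only, and we do not claim that $2M^2$ is the least sufficient number of datasets. Nonsmooth contrasts and contrasts based on higher-order statistics are not covered. Finally, the bounds apply to clustering or reweighting IVA outputs. They do not rule out using IVA to initialize JISA.

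## APPENDIX A
## WELL-POSEDNESS: PROOF OF LEMMA 1

Consider any decomposition of the data into groups that are uncorrelated within and across datasets. After whitening each group, it is given by orthogonal matrices $U^{[k]}$. The orthogonal projectors onto any one group solve (1). In a well-posed model, they therefore equal a fixed sum of some of the $\Pi_i$. This proves uniqueness and irreducibility.

For components $i\ne j$, let $E=\bigoplus_k\mathcal E_{ij}^{[k]}$ and $E'=\bigoplus_k\mathcal E_{ji}^{[k]}$, in the notation of [1]. The quadratic form of $\mathcal H$ is
$$\big\|S_{ii}^{-1/2}(ES_{jj}+S_{ii}E'^\dagger)S_{jj}^{-1/2}\big\|^2,$$
where $S_{ii}$ is the covariance of group $i$ over all datasets. If it vanishes, then $ES_{jj}+S_{ii}E'^\dagger=0$. The $(k,k)$ blocks give $E'^\dagger=-E$. The $(k,l)$ blocks then give a solution of (1) supported on block $(i,j)$, which must be zero. Hence $\mathcal H$ is invertible.

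Well-posedness says that the linear system (1) has the largest rank compatible with its $N$ trivial solutions. It thus holds on an open dense subset of $\mathcal C$ if it holds once. For $K\ge3$, take $C^{[1,2]}=D$ diagonal with entries $1,\dots,M$, take $C^{[1,k]}=I$ for $k\ge3$, and let $C^{[2,3]}$ have all-ones diagonal blocks. Then $Z^{[1]}D=DZ^{[2]}$ and $Z^{[2]}D=DZ^{[1]}$, so $Z^{[1]}$ commutes with $D^2$. All the $Z^{[k]}$ therefore equal one diagonal matrix. Commutation with $C^{[2,3]}$ makes it scalar on each group.

For $K=2$, take a singular value decomposition $C^{[1,2]}=U_1\Sigma U_2^\dagger$. Then $Z^{[k]}=U_k\Delta U_k^\dagger$ solves (1) for every diagonal $\Delta$. Well-posedness thus requires $N=M$. ∎

## APPENDIX B
## WEAK CORRELATIONS: PROOF OF LEMMA 2

Let $\varepsilon_n\to0^+$ and $C_n\to C_0$. The $C_n$ are symmetric with zero diagonal blocks, but need not lie in $\mathcal C$. For the covariance $I+\varepsilon_nC_n$, condition (3) gives
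$$\sum_j\varphi(\Gamma_j)=M\varphi(I)-\gamma\varepsilon_n^2F_n(U).$$
Here $F_n\to Q(\cdot;C_0)$ in $C^2$ on the compact manifold of tuples of matrices with unit columns, to which formula (7) extends. This term is bounded, whereas the determinant term of (2) diverges at singular matrices. The minimum is therefore attained.

Let $U_n$ be local minimizers. Without the whiteness constraint, the tangential gradient of $-\log\det(U^\dagger U)$ with respect to the unit columns is $-2(U^{-\dagger}-U)$. Stationarity thus gives $U_n^{[k]\dagger}U_n^{[k]}=I+O(\varepsilon_n^2)$. With or without the constraint, every limit point is orthogonal.

Left multiplication of each $U^{[k]}$ by an orthogonal matrix $\Theta^{[k]}$ preserves the column norms, the constraint and the determinant term. Hence $\Theta=I$ is a local maximizer of $\Theta\mapsto F_n(\Theta U_n)$. Every limit point of $U_n$ is thus stable for $Q(\cdot;C_0)$.

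If the $U_n$ are global minimizers, we use Hadamard's inequality: the determinant term is nonnegative, and it vanishes on $O(M)^K$. Hence $F_n(U_n)\ge\max_{O(M)^K}F_n$, and every limit point is a global maximizer of $Q(\cdot;C_0)$.

Choose an open $\mathcal U'$, with compact closure in $\mathcal U$, that still contains the stable points (respectively, the global maximizers). The above yields $\varepsilon_0>0$ with the following property. Whenever $0<\varepsilon<\varepsilon_0$ and $\|C-C_0\|<\varepsilon_0$, the matrix $I+\varepsilon C$ is positive definite and its minimizers lie in $\mathcal U'$. Fix such an $\varepsilon$. By Lemma 1, the well-posed matrices $\varepsilon C\in\mathcal C$ with $\|C-C_0\|<\varepsilon_0$ form a nonempty open set.

For a model in this set, the sample source covariance $\bar S$ converges almost surely to $I+\varepsilon C$. Whitening each dataset by $(\bar S^{[k,k]})^{-1/2}$ turns it into $I+\varepsilon\bar C$, where $\bar C$ has zero diagonal blocks and tends to $C$. For large $T$, the empirical minimizers thus lie in $\mathcal U'$ in whitened coordinates. The whitening matrices tend to $I$, so these minimizers lie in $\mathcal U$ in the original coordinates. ∎

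## APPENDIX C
## STABLE POINTS OF $\Psi$: PROOF OF LEMMA 3

Sign matrices are global maximizers, hence stable. Conversely, let $O$ be stable, and change column signs so that $D=\operatorname{diag}\{O\}\succeq0$. Expanding $\Psi(Oe^{\Omega})$ shows that $G=DO$ is symmetric and that
$$\|\operatorname{diag}\{O\Omega\}\|^2+\operatorname{tr}\{G\Omega^2\}\le0\quad\text{for all skew-symmetric }\Omega.\tag{16}$$

Suppose $D_{rr}=0$. Then $O_{jr}\ne0$ for some $j\ne r$, and symmetry of $G$ gives $D_{jj}=0$. The choice $\Omega=e_re_j^\dagger-e_je_r^\dagger$ violates (16). Hence $D\succ0$.

Since $G^2=GG^\dagger=D^2$, the matrix $G$ commutes with $D$. Thus $O=D^{-1}G$ is symmetric and commutes with $D$.

If $O\ne I$, there is a unit vector $z$ with $Oz=-z$ and $Dz=dz$, where $d>0$. It has at least two nonzero entries, because $O$ has a positive diagonal. Take a unit vector $z'\perp z$ supported within the support of $z$, so that $Dz'=dz'$. For $\Omega=zz'^\dagger-z'z^\dagger$,
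$$\operatorname{tr}\{G\Omega^2\}=d\,(1-z'^\dagger Oz')\ge0.$$
By (16), $Oz'=z'$. But then $O\Omega$ has diagonal entries $-2z_jz'_j$, not all zero, which violates (16). Hence $O=I$. ∎

## APPENDIX D
## SELECTION OF TWO OUTPUTS: PROOF OF LEMMA 4

Consider a stable point of (9), with signs chosen as in (10).

*1) Optimality conditions.* Put $z_j=(a_j,b_j)^\dagger$, so that $\sum_jz_jz_j^\dagger=I_2$. Stationarity in $(a,b)$ gives
$$(D_j-\Lambda)z_j=0,\qquad D_j=\begin{bmatrix}p_j^2&0\\0&q_j^2\end{bmatrix},\quad\Lambda=\begin{bmatrix}\lambda&\nu\\\nu&\mu\end{bmatrix},\tag{17}$$
for some multipliers $\lambda,\mu,\nu$. The second-order condition is
$$\sum_j\dot z_j^\dagger(D_j-\Lambda)\dot z_j\le0\tag{18}$$
for all tangent directions $\dot z_j=(\dot a_j,\dot b_j)^\dagger$. Tangency means $a^\dagger\dot a=b^\dagger\dot b=a^\dagger\dot b+b^\dagger\dot a=0$.

Call a tangent direction *flat* if it gives equality in (18). The full Hessian of (9) is semidefinite, so a flat direction lies in its kernel. The mixed derivatives with respect to $V$ and $W$ then vanish. As $p$ and $q$ range over unit spheres, this says:

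(F) Along a flat direction, $a_j\dot a_j$ is constant on $\operatorname{supp}p$, and $b_j\dot b_j$ is constant on $\operatorname{supp}q$.

*2) An impossible configuration.* Call the point *balanced* if there is a nonempty index set $J$ on which $p_j^2=q_j^2=1/|J|$ and on which $a_j^2$ and $b_j^2$ are constant.

At a balanced point, the second sum in (9) is stationary in $V$ and $W$. The first sum must then be stationary too. With $F=V^\dagger RW$ and $D=\operatorname{diag}\{F\}\succ0$, this means that $DF$ and $FD$ are symmetric. Hence $F^\dagger=DFD^{-1}=D^{-1}FD$, so $F$ commutes with $D^2$ and is symmetric. By (10), it is positive definite.

Since $F=O\,(W^\dagger RW)$, uniqueness of the polar decomposition gives $O=I$. Therefore $\|p-q\|=\|f-g\|=2\sin\theta$. Balance, however, forces either $p=q$ or $\|p-q\|\ge2/\sqrt M$. For small $\theta>0$, no stable point is balanced.

*3) The case $\nu\ne0$.* By (17), every nonzero $z_j$ has $a_jb_j\ne0$.

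Suppose that three of the nonzero $z_j$ are pairwise nonparallel. The matrices $z_jz_j^\dagger$ then span the symmetric $2\times2$ matrices. Any direction can thus be made tangent by adding a multiple of $z_j$ to each $\dot z_j$, which does not change the left-hand side of (18). Hence $D_j-\Lambda\preceq0$ for all $j$, and
$$\nu a_jb_j=(p_j^2-\lambda)a_j^2\le0.$$
These numbers sum to zero and are not all zero, a contradiction.

The nonzero $z_j$ therefore lie on two lines, spanned by unit vectors $z$ and $z'$. Since $\sum_jz_jz_j^\dagger=I_2$, these vectors are orthogonal, and the values $\|z_j\|^2$ on each line sum to one. Let $J$ and $J'$ be the two index sets.

Neither $z$ nor $z'$ has a zero entry. By (17), $D_j$ has a constant value $D_J$ on $J$ and a constant value $D_{J'}$ on $J'$. Symmetry of $\Lambda$ gives $z'^\dagger(D_J-D_{J'})z=0$, whence $D_J-D_{J'}=\xi I_2$. If $\xi=0$, then $\Lambda=D_J$ and $\nu=0$. We may thus assume $\xi>0$, so that $J\subseteq\operatorname{supp}p\cap\operatorname{supp}q$.

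Rotating all the $z_j$ through a common angle keeps the second sum in (9) equal to $\operatorname{tr}\{D_{J'}\}+\xi$. The direction $(\dot a,\dot b)=(b,-a)$ is therefore flat. By (F), $a_jb_j$ is constant on $\operatorname{supp}p$ and on $\operatorname{supp}q$. This product has one sign on $J$, the opposite sign on $J'$, and is zero elsewhere. Hence both supports equal $J$, and $\|z_j\|$ is constant on $J$. The point is balanced, which is impossible.

*4) The case $\nu=0$ and $\lambda\mu=0$.* The two subcases are symmetric, so let $\mu=0$. By (17), $b_r=0$ for $r\in\operatorname{supp}q$. For each such $r$, the direction $(\dot a,\dot b)=(-a_rb,e_r)$ is tangent, and (18) gives $q_r^2\le\lambda a_r^2$.

Summing over $r$ yields $\lambda\ge1$. On the other hand, $\lambda=\sum_ja_j^2p_j^2\le1$. Equality forces $a$ and $p$ to be the same canonical vector up to sign. The bound $q_r^2\le a_r^2$ forces the same for $q$. The point is balanced with $|J|=1$, which is impossible.

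*5) The case $\nu=0$ and $\lambda\mu\ne0$.* By (17), $p_j^2=\lambda$ on $\operatorname{supp}a$ and $q_j^2=\mu$ on $\operatorname{supp}b$. Every tangent direction with $\operatorname{supp}\dot a\subseteq\operatorname{supp}a$ and $\operatorname{supp}\dot b\subseteq\operatorname{supp}b$ is therefore flat.

By (F), $a_j\dot a_j$ is constant on $\operatorname{supp}p\supseteq\operatorname{supp}a$. Its sum is zero, so $\dot a=0$. Likewise $\dot b=0$. The space of such directions is thus trivial.

If the supports of $a$ and $b$ met, they would share at least two indices, by orthogonality. That space would then have dimension at least $4-3=1$. The supports are therefore disjoint, and the dimension is $|\operatorname{supp}a|+|\operatorname{supp}b|-2$. Hence both supports are singletons. ∎
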